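\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\usepackage[shortlabels]{enumitem}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\logit}{\mathrm{logit}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\title{Proximal Causal Inference When Selection Depends Arbitrarily on the Treatment, the Outcome and an Unmeasured Confounder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a latent factor affects the treatment, the outcome and entry into the sample, existing proximal methods recover a causal effect only if that effect is homogeneous and the treatment does not modify how selection depends on the outcome. We remove both restrictions. Selection may be any unknown function of the treatment, the outcome, the latent factor and the treatment proxy, and nothing is observed outside the sample. The outcome proxy must be a negative control that has no direct effect on selection. We calibrate a function of this proxy to have conditional mean one in untreated cases and zero in all controls. Its mean in treated cases is then the reciprocal of the causal risk ratio among treated members of the study base. A second calibration gives the absolute risks. We also prove a converse: under positivity conditions, if the latent factor or the outcome proxy is categorical, the effect is identified if and only if the calibration equation has a solution. With $r$ latent classes, generic identification requires exactly $3r$ levels of the outcome proxy. If selection does not depend on the treatment proxy, the exact threshold is $\min(3r,2r+2)$. We give a doubly robust estimator, and an estimator whose root-$n$ error bound remains valid at the causal null, where the calibration equation loses rank.
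\end{abstract}

\noindent\textit{Some key words}: Berkson's bias; bridge function; negative control; outcome-dependent sampling; proximal causal inference.

\section{Introduction}

In hospital-based studies, biobanks and electronic health records, a person's chance of being observed often depends on both treatment and outcome. It also depends on traits such as frailty or health-seeking behaviour, which confound the treatment effect and are rarely measured. The first dependence produces the bias described by \citet{berkson}. The second leads to what \citet{gabriel} call confounded outcome-dependent sampling. Without further structure, even the odds ratio cannot be recovered from such a sample \citep{didelez,bareinboim}.

Proximal causal inference corrects for unmeasured confounding with a treatment proxy and an outcome proxy \citep{miao,cui}. Related methods reconstruct a latent law from several measurements \citep{allman,guo,saha}. Recovering the latent factor does not remove selection bias, however. An unknown selection probability that depends jointly on treatment and outcome can turn the $2\times2$ table of each latent stratum into any other positive table.

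Other work addresses selection when confounders are measured. A shadow variable, which is related to the outcome but not directly to selection, gives identification when its distribution is available beyond the selected units \citep{dhault,miaott,chen}. With the selected sample alone, an independence that holds in the population can identify what outcome-dependent sampling has hidden. \citet{chatterjee} showed this for gene--environment independence in logistic regression, and \citet{evans} developed it into a general principle for discrete variables. \citet{qiu} use distributional conditions to handle selection on observed variables.

The closest results on the two biases together are those of \citet{li2022,li2024}. They use proxies to identify an odds ratio, or a risk ratio for a rare outcome, under two restrictions. The effect must be the same at all values of the latent factor, and the ratio of the selection probabilities of cases and controls must be the same in both treatment arms. The second restriction fails if, for example, treated patients are more likely than untreated ones to have their disease detected.

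In this paper, we show that causal risks can be identified without either restriction. The selection probability is an arbitrary function of the treatment, the outcome, the treatment proxy and all confounders, measured or not. Theorem~\ref{thm:id} identifies the risk ratio and the absolute risks in the study base through linear integral equations in the observed data. Theorem~\ref{thm:nec} shows that solvability of these equations is also necessary, exactly in the categorical case and up to closure in general. Theorem~\ref{thm:threshold} gives the number of proxy levels needed. Theorems~\ref{thm:dr} and \ref{thm:est} concern estimation.

Two ideas are borrowed. Using a population independence to undo selection is the principle of \citet{evans}. Here the independence holds only within strata that are never observed, and selection varies freely across those strata. Calibrating a function of a negative control against the outcome of untreated units appears in \citet{park}, for confounding without selection. Our additional step is to calibrate in three treatment--outcome cells and evaluate in the fourth. The price is that the outcome proxy must carry information on the outcome beyond what it carries on the confounder. All proofs are in Section~S1 of the Supplementary Material.

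\section{Identification and estimation under unrestricted selection}

\subsection{Notation and setup}

Let $A$ and $Y$ be a binary treatment and outcome, $X$ measured covariates and $U$ a latent factor of any type. Let $Z$ and $W$ be the treatment and outcome proxies, and $S$ the selection indicator. All variables take values in standard Borel spaces. We write $P$ and $E$ for the target population, and $P_S$ and $E_S$ for probability and expectation given $S=1$. The data are $n$ independent draws of $O=(A,Y,Z,W,X)$ from $P_S$. The sampling fraction $P(S=1)$ is unknown.

\begin{assumption}[Latent ignorability and positivity]\label{a:causal}
$Y=Y(A)$, and for $a,y\in\{0,1\}$, $Y(a)\indep A\mid U,X$ and $P(A=a,Y=y,S=1\mid U,X)>0$ almost surely.
\end{assumption}

Define
\[
\mu_a(U,X)=P\{Y(a)=1\mid U,X\},\qquad s(a,y,U,X)=P(S=1\mid A=a,Y=y,U,X).
\]
We model neither function. Because selection depends freely on $(U,X)$, the sample cannot reveal the population distribution of $(U,X)$. We therefore average over the treated people who would have been sampled had they become cases. With $\omega(U,X)=P(A=1\mid U,X)\,s(1,1,U,X)$, let
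\begin{equation}\label{eq:estimand}
\theta_a=\frac{E\{\omega(U,X)\mu_a(U,X)\}}{E\{\omega(U,X)\}},\qquad \rho=\frac{\theta_1}{\theta_0}.
\end{equation}
This is the treated part of what epidemiologists call the secondary study base \citep{wacholder}. Formally, let $S(1)$ be the selection indicator had the outcome occurred. If $P\{S(1)=1\mid A=1,U,X,Y(0),Y(1)\}=s(1,1,U,X)$, then $\theta_a=P\{Y(a)=1\mid A=1,S(1)=1\}$. Our results use only definition~\eqref{eq:estimand}. Corollary~\ref{cor:pop} relates them to population effects.

For a function $b$ on $\{0,1\}$, put
\[
\psi(b)=E\big(\omega(U,X)\,E[b\{Y(0)\}\mid U,X]\big)\big/P(S=1).
\]
Write $\psi_Y$ when $b(y)=y$ and $\psi_1$ when $b(y)=1$. The observed proportion of treated cases is $p_S=E_S(AY)=E(\omega\mu_1)/P(S=1)$. Hence
\begin{equation}\label{eq:ratios}
\rho=p_S/\psi_Y,\qquad \theta_1=p_S/\psi_1,\qquad \theta_0=\psi_Y/\psi_1 .
\end{equation}
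Exchanging the treatment labels gives the corresponding quantities for the untreated part of the base. Both sets share the factor $1/P(S=1)$, so they can be added to obtain effects in the whole base.

\subsection{Proximal identification in \citet{li2022}}

Let $\xi_a(U,X)=s(a,1,U,X)/s(a,0,U,X)$. In each $(U,X)$ stratum, selection multiplies the odds ratio by $\xi_1/\xi_0$. \citet{li2022} assume that $\xi_0=\xi_1$ and that the stratum-specific odds ratio does not depend on $U$. They identify it through bridge functions, under the conditions $W\indep A\mid U,X,Y,S$ and $Z\indep(Y,W,S)\mid A,U,X$.

These conditions cannot support identification once $\xi_0=\xi_1$ is dropped. To see this, let $W$ be generated from $(Y,U,X)$, $Z$ from $(A,U,X)$, and $S$ from $(A,Y,U,X)$. Multiply the odds ratio by any positive constant to get a new outcome law $P'(y\mid a,u,x)$. Replace $s$ by a constant multiple of $sP(y\mid a,u,x)/P'(y\mid a,u,x)$. The selected law is unchanged. We therefore impose the negative control condition in the population, without conditioning on $Y$.

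\begin{assumption}[Proximal independence conditions]\label{a:nc}
\[
\text{(a) } W\indep A\mid U,X;\qquad \text{(b) } Z\indep(Y,W)\mid A,U,X;\qquad \text{(c) } S\indep W\mid A,Y,Z,U,X.
\]
\end{assumption}

Parts (a) and (b) are the usual proximal conditions in the absence of selection \citep{miao,cui}. They allow $W$ to cause $Y$ or to share other causes with it. They generally exclude a $W$ that is caused by $Y$, so our model and that of \citet{li2022} are not nested. Part (c) is the only independence imposed on selection.

\begin{assumption}[Completeness]\label{a:complete}
If $g(A,Y,U,X)$ is square-integrable under $P_S$ and $E_S\{g(A,Y,U,X)\mid A,Y,Z,X\}=0$ almost surely, then $g(A,Y,U,X)=0$ almost surely.
\end{assumption}

Let $\mathcal M$ be the model defined by Assumptions~\ref{a:causal}--\ref{a:complete}. A parameter is \emph{identified} at a law in a model if it has the same value at every law in that model with the same distribution of $O$ given $S=1$. Competing laws may have a latent factor with a different range.

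\subsection{New proximal identification results}

For a given $b$, we call a $P_S$-square-integrable function $h(W,X)$ an \emph{outcome bridge function} if
\begin{equation}\label{eq:h}
E_S\{h(W,X)\mid A,Y,Z,X\}=(1-A)\,b(Y)\qquad\text{almost surely on }\{AY=0\}.
\end{equation}
Write $h_Y$ and $h_1$ for solutions with $b(y)=y$ and $b(y)=1$. Thus $h_Y$ has conditional mean one in untreated cases and zero in both groups of controls. Equation~\eqref{eq:h} involves only observed variables, and it does not involve the treated cases.

\begin{theorem}[Identification of $\rho$, $\theta_0$ and $\theta_1$]\label{thm:id}
Under Assumptions~\ref{a:causal}--\ref{a:complete}, $h$ solves Equation~\eqref{eq:h} if and only if
\begin{equation}\label{eq:hU}
E\{h(W,X)\mid A,Y,U,X\}=(1-A)\,b(Y)\qquad\text{almost surely on }\{AY=0\}.
\end{equation}
Every solution satisfies
\begin{equation}\label{eq:fourth}
E\{h(W,X)\mid A=1,Y=1,U,X\}=\frac{E[b\{Y(0)\}\mid U,X]}{\mu_1(U,X)},\qquad \psi(b)=E_S\{AY\,h(W,X)\}.
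\end{equation}
In particular, whenever the corresponding bridge function exists,
\begin{equation}\label{eq:main}
\frac1\rho=E_S\{h_Y(W,X)\mid A=1,Y=1\},\qquad \frac1{\theta_1}=E_S\{h_1(W,X)\mid A=1,Y=1\}.
\end{equation}
If both exist, $\theta_0=\theta_1/\rho$ is also identified.
\end{theorem}

The idea is as follows. Within a latent stratum, selection changes the sizes of the four cells but not the law of $W$ in any cell. In the population, $h_Y$ has the same mean in the two treatment arms. That mean is $\mu_0$ in the untreated arm. In the treated arm it is $\mu_1$ times the mean among treated cases, so the mean among treated cases is $\mu_0/\mu_1$. The bridge function need not be unique.

The next example shows that $h_Y$ exists in closed form under a logistic model with a heterogeneous odds ratio.

\begin{example}\label{ex:logit}
Omit $X$ and let $W=(W_1,W_2)$. Here $W_1$ measures $U$, with $W_1\indep(A,Y,W_2)\mid U$. The component $W_2\in\{1,2,3\}$ is a risk factor with $P(W_2=j\mid A,U)=p_j(U)>0$ and
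\[
\logit\,P(Y=1\mid A,U,W_2=j)=\eta(U)+\beta(U)A+\log t_j ,
\]
where $t_1,t_2,t_3$ are distinct. Set
\[
g(u,j)=\mu_0(u)\,\frac{\{t_j+e^{-\eta(u)}\}\{t_j+e^{-\eta(u)-\beta(u)}\}}{p_j(u)\prod_{i\ne j}(t_j-t_i)} .
\]
The divided difference $\sum_jf(t_j)/\prod_{i\neq j}(t_j-t_i)$ is zero for linear $f$ and one for a monic quadratic $f$. Moreover, $P(Y=0\mid a,u,j)$ is proportional in $j$ to $\{t_j+e^{-\eta(u)-a\beta(u)}\}^{-1}$. It follows that
\[
E\{(1-Y)g(U,W_2)\mid A,U\}=0,\qquad E\{g(U,W_2)\mid A,U\}=\mu_0(U).
\]
Hence any $h$ with $E\{h(W_1,j)\mid U\}=g(U,j)$ solves Equation~\eqref{eq:hU} for $b(y)=y$.

If $U$ and $W_1$ have $r$ levels and an invertible transition matrix, $h$ is found by inverting that matrix. Suppose instead that $U$ lies in a compact interval, that $\eta,\beta,p_j$ are twice continuously differentiable, and that $W_1$ is $U$ plus independent Laplace error of scale $c$. Extend $g(\cdot,j)$ to a twice continuously differentiable function of compact support. Then $h=g-c^2\partial_u^2g$ works, because the error has characteristic function $(1+c^2t^2)^{-1}$. In both cases $\beta(u)$ may vanish or change sign, and $h$ does not depend on the selection mechanism.
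\end{example}

\begin{corollary}[Population effects]\label{cor:pop}
Suppose that Assumptions~\ref{a:causal}--\ref{a:complete} hold and $h_Y$ exists.
\begin{enumerate}[(a)]
\item If $s(1,1,U,X)$ is constant, then $\rho$ is the population risk ratio among the treated, however the other three cells are sampled.
\item The population risk ratio $P\{Y(1)=1\}/P\{Y(0)=1\}$ is identified in $\mathcal M$ if and only if $E_S\{h_Y(W,X)\mid A=1,Y=1,Z,X\}$ is constant. In that case it equals $\rho$, and $\mu_1(U,X)=\rho\,\mu_0(U,X)$ almost surely.
\item If $h_Y$ is integrable under $P$, then $P\{Y(0)=1\}=E\{h_Y(W,X)\}$. An unlinked population distribution of $(W,X)$ therefore identifies this risk.
\end{enumerate}
\end{corollary}

Part (b) makes homogeneity of the risk ratio across latent strata a property of the observed law.

\subsection{Necessity of the bridge function}

Equation~\eqref{eq:h} need not have a solution. For instance, $h_Y$ does not exist if $W\indep Y\mid A,U,X$. The next result shows that no other method can then succeed, at least under positivity conditions. In this subsection and the next we omit $X$.

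\begin{theorem}[Necessity]\label{thm:nec}
Suppose that Assumptions~\ref{a:causal}--\ref{a:complete} hold. Suppose also that the conditional densities $f(y,w\mid a,u)$ and $f(a,z\mid u)$, taken with respect to some probability measures $\nu_W$ and $\nu_Z$ for the proxies, and the probability $P(S=1\mid a,y,z,u)$ are bounded away from zero and infinity. If $\psi(b)$ is identified in $\mathcal M$, there are bounded functions $h^{(j)}$ with
\[
E\Big[(1-AY)\,\big|E\{h^{(j)}(W)\mid A,Y,U\}-(1-A)b(Y)\big|\Big]\longrightarrow0 .
\]
If $U$ or $W$ has finitely many values, then $\psi(b)$ is identified in $\mathcal M$ if and only if Equation~\eqref{eq:h} has a solution.
\end{theorem}

In the categorical case, therefore, $\rho$ is identified exactly when $h_Y$ exists, and $\theta_1$ exactly when $h_1$ exists. The two conditions differ. If $(Y,W)\indep A\mid U$, treated and untreated controls have the same law of $W$ given $U$, so $h_1$ cannot exist. Example~\ref{ex:logit} with $\beta=0$ shows that $h_Y$ still can. When both $U$ and $W$ have infinitely many values, we do not settle the case in which Equation~\eqref{eq:hU} has approximate solutions but no exact one.

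\subsection{Sharp thresholds for categorical proxies}\label{sec:threshold}

Let $U$, $Z$ and $W$ have $r$, $K$ and $L$ levels. Define vectors $m_{ayu}\in\mathbb R^L$ and scalars $\sigma_{ayu}$ by
\[
m_{ayu}(w)=P(U=u)P(Y=y,W=w\mid A=a,U=u),\qquad \sigma_{ayu}=P(A=a\mid U=u)\,s(a,y,u).
\]
Assumption~\ref{a:nc}(a) says that
\begin{equation}\label{eq:balance}
m_{00u}+m_{01u}=m_{10u}+m_{11u}\qquad(u=1,\dots,r).
\end{equation}
The overall scales of $m$ and $\sigma$ affect neither $P_S$ nor the estimands. We thus let $m$ range over the $3rL$-dimensional cone $\mathcal C$ of positive arrays satisfying \eqref{eq:balance}, and $\sigma$ over $(0,\infty)^{4r}$. Below, ``almost every'' refers to Lebesgue measure on these sets.

Let $\mathcal M_0$ be the submodel of $\mathcal M$ in which $S\indep Z\mid A,Y,U$, as is also assumed by \citet{li2022}. In this submodel, cases and controls share the law of $Z$ given $(A,U)$. This allows identification even where no bridge function exists.

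\begin{theorem}[Number of levels of the outcome proxy]\label{thm:threshold}
Fix a strictly positive law of $Z$ given $(A,U)$.
\begin{enumerate}[(a)]
\item Fix any strictly positive treatment and selection mechanisms for which Assumption~\ref{a:complete} holds. If $L\ge3r$, then $(\theta_0,\theta_1)$ is identified in $\mathcal M$ for almost every $m$. If $L<3r$, then for almost every $m$, $\rho$ is not identified in $\mathcal M$.
\end{enumerate}
In the remaining parts, the true law belongs to $\mathcal M_0$.
\begin{enumerate}[(a),resume]
\item Let $L\ge2r+2$. For every $\sigma$ and almost every $m$, $(\theta_0,\theta_1)$ is identified in $\mathcal M_0$. If the pairs $\{\xi_0(u),\xi_1(u)\}$, taken in this order, are distinct across $u$, then the set of quadruples
\[
\big(\mu_0(u),\mu_1(u),\xi_0(u),\xi_1(u)\big)\qquad(u=1,\dots,r)
\]
is identified as well. The sharp identified set for the two population risks then consists of all averages of the points $(\mu_0(u),\mu_1(u))$ with strictly positive weights.
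\item If $L\le2r$, then for almost every $(m,\sigma)$, $\rho$ is not identified in $\mathcal M_0$. If $L=2r+1$ and $r\ge2$, then $\rho$ is not identified in $\mathcal M_0$ on a nonempty open set of $(m,\sigma)$.
\end{enumerate}
\end{theorem}

The threshold for generic identification is thus $3r$ in $\mathcal M$ and $\min(3r,2r+2)$ in $\mathcal M_0$. The number $r$ need not be known. Under the distinctness condition in part (b), the odds ratio of every latent class is identified without assuming $\xi_0=\xi_1$. Both restrictions of \citet{li2022} can then be checked from the observed law.

\subsection{A doubly robust closed-form expression}

We now restore $X$ and consider weights $q(A,Y,Z,X)$, always normalized by $q(1,1,Z,X)=1$. We call $q$ a \emph{selection bridge function} if
\begin{equation}\label{eq:qU}
E_S\{q(a,y,Z,X)\mid A=a,Y=y,U,X\}=\frac{\omega(U,X)}{P(A=a\mid U,X)\,s(a,y,U,X)}\qquad(a,y=0,1).
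\end{equation}
Unlike the usual treatment bridge function, $q$ depends on the outcome, and it inverts the treatment and selection probabilities together. Its observed counterpart requires the weighted treatment arms to be balanced on $(W,X)$:
\begin{equation}\label{eq:q}
E_S\{(2A-1)\,q(A,Y,Z,X)\mid W,X\}=0 .
\end{equation}
Define
\[
\phi(O;q,h)=(2A-1)\,q(A,Y,Z,X)\,\{h(W,X)-(1-A)b(Y)\}.
\]

\begin{theorem}[Double robustness]\label{thm:dr}
Suppose that Assumptions~\ref{a:causal} and \ref{a:nc} hold, and let all functions below be square-integrable under $P_S$.
\begin{enumerate}[(a)]
\item Equation~\eqref{eq:qU} implies Equation~\eqref{eq:q}.
\item $E_S\{\phi(O;q,h)\}=\psi(b)$ if either $h$ solves Equation~\eqref{eq:hU} or $q$ solves Equation~\eqref{eq:qU}.
\item If $h^*$ solves Equation~\eqref{eq:hU} and $q^*$ solves Equation~\eqref{eq:q}, then for all $q$ and $h$,
\[
E_S\{\phi(O;q,h)\}-\psi(b)=E_S\{(2A-1)(q-q^*)(h-h^*)\}.
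\]
\end{enumerate}
\end{theorem}

Part (c) is a mixed bias property in the sense of \citet{rotnitzky}. When $U$ and $Z$ are categorical and there is no $X$, Assumption~\ref{a:complete} guarantees a solution to Equation~\eqref{eq:qU}.

\subsection{Estimation and large sample inference}

Let $\mathbb P_n$ denote the sample average. Working models for the two bridge functions can be fitted by solving
\begin{gather*}
\mathbb P_n\big[\kappa_1(A,Y,Z,X)(1-AY)\{h(W,X;\gamma)-(1-A)b(Y)\}\big]=0,\\
\mathbb P_n\big\{\kappa_2(W,X)(2A-1)\,q(A,Y,Z,X;\zeta)\big\}=0
\end{gather*}
for chosen vector functions $\kappa_1$ and $\kappa_2$. Neither equation needs a model for selection.

Take $b(y)=y$. Split the sample into a fixed number of folds of nearly equal size, and let $\hat\psi$ be the average of $\phi(O_i;\hat q,\hat h)$, with $\hat q$ and $\hat h$ fitted outside the fold containing $i$ \citep{chernozhukov}. Put $\hat\rho=\mathbb P_n(AY)/\hat\psi$. For categorical proxies and a constant $B\ge1$, also define
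\[
\tilde\psi=\min_{\|h\|_\infty\le B}\ \max_{\|q\|_\infty\le B}\ \mathbb P_n\,\phi(O;q,h).
\]

\begin{theorem}\label{thm:est}
Suppose that Assumptions~\ref{a:causal}--\ref{a:complete} hold, and that Equations~\eqref{eq:h} and \eqref{eq:q} have solutions $h^*$ and $q^*$ bounded by $B$.
\begin{enumerate}[(a)]
\item Suppose that in each fold $\hat h$ and $\hat q$ are bounded by a fixed constant and converge in probability to $h^*$ and $q^*$ in $L^2(P_S)$, with $\|\hat h-h^*\|_2\|\hat q-q^*\|_2=o_p(n^{-1/2})$. Then $n^{1/2}\log(\hat\rho/\rho)$ is asymptotically normal with mean zero and variance
\[
\mathrm{var}_S\{AY/p_S-\phi(O;q^*,h^*)/\psi_Y\}.
\]
\item Suppose that there is no $X$ and that $Z$ and $W$ have $K$ and $L$ levels. For every $n$ and $\alpha\in(0,1)$, with probability at least $1-\alpha$,
\[
|\tilde\psi-\psi_Y|\le B(B+1)\,n^{-1/2}\big[2(KL)^{1/2}+\{2\log(1/\alpha)\}^{1/2}\big].
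\]
\end{enumerate}
\end{theorem}

Part (b) applies the saddle-point argument of \citet{jiang}; see \citet{kallus} for minimax estimation with nonunique proximal bridges. It matters here because Equation~\eqref{eq:h} loses rank at the causal null. In the categorical version of Example~\ref{ex:logit}, $h_Y$ stays bounded as $\beta\to0$, and Equation~\eqref{eq:qU} does not involve $\beta$. The bound therefore holds uniformly over a neighbourhood of the null.

\section{Numerical illustration}

We give an exact population calculation. Let $U$ be uniform on $\{1,2\}$, with $P(A=1\mid U)$ equal to $3/4$ and $1/4$, respectively. Let $Z$ and $W_1$ be independent misclassified copies of $U$, each correct with probability $3/4$. Let $W_2$ be uniform on $\{1,2,3\}$ and independent of $(U,A,Z,W_1)$.

When $U=1$, the risks at the three levels of $W_2$ are $(1/4,1/2,3/4)$ without treatment and $(1/2,3/4,9/10)$ with treatment. When $U=2$ the two vectors are exchanged. The causal odds ratios given $(U,W_2)$ are thus $3$ and $1/3$. Untreated cases are selected with probability $0.9$ if $U=1$ and $0.1$ if $U=2$. Everyone else is selected with probability $0.15$.

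In the selected sample, the odds ratio given $(U,W_2)$ equals $1/2$ in every stratum. Even an analyst who observed $U$ would find a homogeneous protective association. The truth is $\theta_1=159/240$ and $\theta_0=133/240$, so treatment raises the risk among the treated by about $20\%$.

\begin{table}[ht]
\centering
\caption{Law of $W_2$ in each cell when $U=1$, and the mean of $g=(3/4,-3,15/4)$}\label{tab}
\begin{tabular}{lcc}
\hline
Cell & Law of $W_2$ & Mean of $g(W_2)$\\
\hline
Untreated controls & $(3,2,1)/6$ & $0$\\
Untreated cases & $(1,2,3)/6$ & $1$\\
Treated controls & $(10,5,2)/17$ & $0$\\
Treated cases & $(10,15,18)/43$ & $30/43$\\
\hline
\end{tabular}
\end{table}

Table~\ref{tab} shows the calibration when $U=1$. When $U=2$, the function $(43/30)g$ plays the same role and has mean $43/30$ in treated cases. Equation~\eqref{eq:h} is solved by $h_Y(w_1,w_2)=c(w_1)g(w_2)$, with $c(1)=47/60$ and $c(2)=99/60$. Sampled treated cases fall in the two strata in the ratio $129:30$. The mean of $h_Y$ among them is therefore $(90+43)/159=1/\rho$, as Theorem~\ref{thm:id} states.

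\section{Extensions}

The argument is not specific to binary outcomes. For a real-valued outcome it gives an observed-data equation whose solvability certifies an additive effect.

\begin{proposition}\label{prop:cont}
Let $Y$ be real-valued. Suppose that Assumptions~\ref{a:causal}--\ref{a:complete} hold, with positivity read as $0<P(A=1\mid U,X)<1$ and $s(A,Y,U,X)>0$. If $Y$, $h(W,X)$ and $\tau(X)$ are square-integrable under $P$ and
\[
E_S\{h(W,X)\mid A,Y,Z,X\}=Y-\tau(X)A,
\]
then $E\{Y(1)-Y(0)\mid U,X\}=\tau(X)$ almost surely.
\end{proposition}

For example, let $Y=\tau A+\gamma U+e$ and $W_j=U+e_j$ for $j=1,2$, with $(e,e_1,e_2)$ centred Gaussian and independent of $(A,Z,U)$. If $\mathrm{cov}(e,e_1)\ne\mathrm{cov}(e,e_2)$, the equation has a solution $h$ that is linear in $W$, whatever the selection mechanism.

Selection may also depend on $W$ through a separate positive factor, as in $s_1(A,Y,Z,U,X)\,s_2(W,U,X)$. Tilting the population law by $s_2$ preserves Assumption~\ref{a:nc}(a) and (b), and it preserves ignorability if $\{Y(a),W\}\indep A\mid U,X$. Our results then apply to the tilted population, with selection probability $s_1$.

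The main practical limitation is the strength of the outcome proxy. In Example~\ref{ex:logit}, the bridge function is large when the $t_j$ are close together or the outcome is rare. The approach is therefore best suited to outcomes that are reasonably common in the study base and have strong risk factors that are otherwise unrelated to treatment and selection.

\begin{thebibliography}{99}
\bibitem[Allman et al.(2015)]{allman} Allman, E. S., Rhodes, J. A., Stanghellini, E. \& Valtorta, M. (2015). Parameter identifiability of discrete Bayesian networks with hidden variables. \textit{J. Causal Inference} \textbf{3}, 189--205.
\bibitem[Bareinboim \& Pearl(2012)]{bareinboim} Bareinboim, E. \& Pearl, J. (2012). Controlling selection bias in causal inference. \textit{Proc. Mach. Learn. Res.} \textbf{22}, 100--108.
\bibitem[Berkson(1946)]{berkson} Berkson, J. (1946). Limitations of the application of fourfold table analysis to hospital data. \textit{Biometrics Bull.} \textbf{2}, 47--53.
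\bibitem[Chatterjee \& Carroll(2005)]{chatterjee} Chatterjee, N. \& Carroll, R. J. (2005). Semiparametric maximum likelihood estimation exploiting gene-environment independence in case-control studies. \textit{Biometrika} \textbf{92}, 399--418.
\bibitem[Chen et al.(2023)]{chen} Chen, J. M., Malinsky, D. \& Bhattacharya, R. (2023). Causal inference with outcome-dependent missingness and self-censoring. arXiv:2306.05511.
\bibitem[Chernozhukov et al.(2018)]{chernozhukov} Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. \& Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \textit{Econometrics J.} \textbf{21}, C1--C68.
\bibitem[Cui et al.(2024)]{cui} Cui, Y., Pu, H., Shi, X., Miao, W. \& Tchetgen Tchetgen, E. (2024). Semiparametric proximal causal inference. \textit{J. Am. Statist. Assoc.} \textbf{119}, 1348--1359.
\bibitem[D'Haultf{\oe}uille(2010)]{dhault} D'Haultf{\oe}uille, X. (2010). A new instrumental method for dealing with endogenous selection. \textit{J. Econometrics} \textbf{154}, 1--15.
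\bibitem[Didelez et al.(2010)]{didelez} Didelez, V., Kreiner, S. \& Keiding, N. (2010). Graphical models for inference under outcome-dependent sampling. \textit{Statist. Sci.} \textbf{25}, 368--387.
\bibitem[Evans \& Didelez(2015)]{evans} Evans, R. J. \& Didelez, V. (2015). Recovering from selection bias using marginal structure in discrete models. In \textit{UAI 2015 Workshop on Advances in Causal Inference}.
\bibitem[Gabriel et al.(2022)]{gabriel} Gabriel, E. E., Sachs, M. C. \& Sj\"olander, A. (2022). Causal bounds for outcome-dependent sampling in observational studies. \textit{J. Am. Statist. Assoc.} \textbf{117}, 939--950.
\bibitem[Guo et al.(2026)]{guo} Guo, H., Ghassami, A., Shpitser, I. \& Ogburn, E. L. (2026). Functional estimation under proxy-based full-law identification. arXiv:2609.15899.
\bibitem[Jiang \& Huang(2020)]{jiang} Jiang, N. \& Huang, J. (2020). Minimax value interval for off-policy evaluation and policy optimization. \textit{Adv. Neural Inf. Process. Syst.} \textbf{33}.
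\bibitem[Kallus et al.(2021)]{kallus} Kallus, N., Mao, X. \& Uehara, M. (2021). Causal inference under unmeasured confounding with negative controls: a minimax learning approach. arXiv:2103.14029.
\bibitem[Li et al.(2022)]{li2022} Li, K. Q., Shi, X., Miao, W. \& Tchetgen Tchetgen, E. (2022). Doubly robust proximal causal inference under confounded outcome-dependent sampling. arXiv:2208.01237.
\bibitem[Li et al.(2024)]{li2024} Li, K. Q., Shi, X., Miao, W. \& Tchetgen Tchetgen, E. (2024). Double negative control inference in test-negative design studies of vaccine effectiveness. \textit{J. Am. Statist. Assoc.} \textbf{119}, 1859--1870.
\bibitem[Miao et al.(2018)]{miao} Miao, W., Geng, Z. \& Tchetgen Tchetgen, E. J. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. \textit{Biometrika} \textbf{105}, 987--993.
\bibitem[Miao \& Tchetgen Tchetgen(2016)]{miaott} Miao, W. \& Tchetgen Tchetgen, E. J. (2016). On varieties of doubly robust estimators under missingness not at random with a shadow variable. \textit{Biometrika} \textbf{103}, 475--482.
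\bibitem[Park et al.(2024)]{park} Park, C., Richardson, D. B. \& Tchetgen Tchetgen, E. J. (2024). Single proxy control. \textit{Biometrics} \textbf{80}, ujae027.
\bibitem[Qiu et al.(2026)]{qiu} Qiu, Y., Kova\v{c}evi\'c, F., Huang, S., Spirtes, P. \& Locatello, F. (2026). Towards a holistic understanding of selection bias for causal effect identification. arXiv:2605.13430.
\bibitem[Rotnitzky et al.(2021)]{rotnitzky} Rotnitzky, A., Smucler, E. \& Robins, J. M. (2021). Characterization of parameters with a mixed bias property. \textit{Biometrika} \textbf{108}, 231--238.
\bibitem[Saha et al.(2026)]{saha} Saha, A., Bates, S. \& Shah, D. (2026). Causal inference with categorical unobserved confounder via mixture learning. arXiv:2605.19006.
\bibitem[Wacholder et al.(1992)]{wacholder} Wacholder, S., McLaughlin, J. K., Silverman, D. T. \& Mandel, J. S. (1992). Selection of controls in case-control studies. I. Principles. \textit{Am. J. Epidemiol.} \textbf{135}, 1019--1028.
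\end{thebibliography}

\clearpage
\setcounter{section}{0}\renewcommand{\thesection}{S\arabic{section}}
\setcounter{equation}{0}\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\begin{center}\textbf{\large Supplementary Material}\end{center}

\section{Proofs of Theorems}

When we construct a competing law, we specify only the law of $(U,A,Y,Z,W,S)$. Potential outcomes satisfying consistency and latent ignorability can always be added. Set $Y(A)=Y$, and draw the other potential outcome independently, with the conditional risk of the other treatment arm.

\subsection{Proof of Theorem~\ref{thm:id}}

\begin{lemma}\label{lem:basic}
Suppose that Assumptions~\ref{a:causal} and \ref{a:nc} hold. Let $h(W,X)$ be integrable under $P_S$, and put $\bar h(A,Y,U,X)=E\{h(W,X)\mid A,Y,U,X\}$. Then, almost surely,
\begin{gather}
E_S\{h(W,X)\mid A,Y,Z,U,X\}=\bar h(A,Y,U,X),\label{eq:S1}\\
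E\{\bar h(a,Y,U,X)\mid A=a,U,X\}=E\{h(W,X)\mid U,X\}\qquad(a=0,1).\label{eq:S2}
\end{gather}
\end{lemma}

\begin{proof}
Assumption~\ref{a:nc}(b) gives $W\indep Z\mid A,Y,U,X$. Combined with Assumption~\ref{a:nc}(c), this gives $W\indep(Z,S)\mid A,Y,U,X$, which proves \eqref{eq:S1}. By positivity, the laws of $(A,Y,U,X)$ under $P$ and $P_S$ have the same null sets. Applying \eqref{eq:S1} to $|h|$ therefore shows that the conditional means in all four cells are finite for almost every $(U,X)$. The left side of \eqref{eq:S2} is $E\{h(W,X)\mid A=a,U,X\}$, and Assumption~\ref{a:nc}(a) completes the proof.
\end{proof}

By \eqref{eq:S1}, Equation~\eqref{eq:h} is equivalent to
\[
E_S\big[(1-AY)\{\bar h(A,Y,U,X)-(1-A)b(Y)\}\mid A,Y,Z,X\big]=0 .
\]
The integrand is square-integrable by Jensen's inequality. By Assumption~\ref{a:complete}, this equation is equivalent to Equation~\eqref{eq:hU}.

Substituting \eqref{eq:hU} in \eqref{eq:S2}, first with $a=0$ and then with $a=1$, gives
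\begin{equation}\label{eq:S3}
E[b\{Y(0)\}\mid U,X]=E\{h(W,X)\mid U,X\}=\mu_1(U,X)\,\bar h(1,1,U,X).
\end{equation}
This is the first identity in \eqref{eq:fourth}. Since $P(A=1,Y=1,S=1\mid U,X)=\omega\mu_1$,
\[
E_S\{AYh(W,X)\}\stackrel{\eqref{eq:S1}}{=}\frac{E\{\omega\mu_1\bar h(1,1,U,X)\}}{P(S=1)}\stackrel{\eqref{eq:S3}}{=}\psi(b).
\]
Equation~\eqref{eq:main} follows from \eqref{eq:ratios}. Any other law in $\mathcal M$ with the same observed distribution has the same solutions to Equation~\eqref{eq:h}, and hence the same $\psi(b)$. \qed

\subsection{Proof of Corollary~\ref{cor:pop}}

In part (a), $\omega$ is proportional to $P(A=1\mid U,X)$, so $\theta_a=P\{Y(a)=1\mid A=1\}$. Part (c) follows by taking expectations in \eqref{eq:S3}.

For part (b), \eqref{eq:fourth} and \eqref{eq:S1} give
\[
E_S(h_Y\mid A=1,Y=1,Z,X)=E_S(\mu_0/\mu_1\mid A=1,Y=1,Z,X).
\]
The ratio $\mu_0/\mu_1$ is square-integrable in this cell by Jensen's inequality. By Assumption~\ref{a:complete}, the left side is constant if and only if $\mu_0/\mu_1$ is constant. The constant is then $1/\rho$. This conclusion holds at every law in $\mathcal M$ with the same observed distribution, so the population risk ratio is identified.

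Suppose instead that $\mu_1/\mu_0$ is not constant. Let $\rho_P=E(\mu_1)/E(\mu_0)$ and $v=1+I(\mu_1>\rho_P\mu_0)$. Tilt the law of $(U,X)$ by $v$ and divide the selection probability by $v$. The assumptions and the selected law are unchanged. The new population risk ratio is $E(v\mu_1)/E(v\mu_0)$. It exceeds $\rho_P$, because
\[
E\{v(\mu_1-\rho_P\mu_0)\}=E\{\max(\mu_1-\rho_P\mu_0,0)\}>0 .
\]
Hence the population risk ratio is not identified. \qed

\subsection{Proof of Theorem~\ref{thm:nec}}

Let $\nu$ be the law of $U$, and put
\begin{gather*}
m_{ay}(w,u)=f(y,w\mid a,u),\qquad \mu_{ay}(u)=\int m_{ay}(w,u)\,d\nu_W(w),\\
\pi_{ay}(z,u)=f(a,z\mid u)\,P(S=1\mid a,y,z,u)/P(S=1).
\end{gather*}
All of these are bounded away from zero and infinity. The observed density is $\int\pi_{ay}(z,u)m_{ay}(w,u)\,d\nu(u)$. By Assumption~\ref{a:nc}(b), $\omega(u)/P(S=1)=\int\pi_{11}(z,u)\,d\nu_Z(z)$. Therefore
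\begin{equation}\label{eq:S4}
\psi(b)=\iint\pi_{11}(z,u)\sum_yb(y)\mu_{0y}(u)\,d\nu_Z(z)\,d\nu(u).
\end{equation}

Index the coordinates of $L^1(\nu)^3$ by $ay\in\{00,01,10\}$. For bounded $h$, define
\[
(\mathcal Th)_{ay}(u)=\int h(w)m_{ay}(w,u)\,d\nu_W(w),\qquad v_{ay}(u)=(1-a)b(y)\mu_{ay}(u).
\]
Equation~\eqref{eq:hU} reads $\mathcal Th=v$. We show that $\psi(b)$ is not identified if $v$ lies outside the closure of the range of $\mathcal T$.

This proves the first claim, since the expectation in the theorem is at most $\|\mathcal Th^{(j)}-v\|_1$. If $U$ or $W$ has finitely many values, the range of $\mathcal T$ is finite-dimensional and hence closed. The second claim then follows from Theorem~\ref{thm:id}.

\medskip\noindent\textit{Step 1: a direction that preserves the negative control condition.}
By the Hahn--Banach theorem, there is a bounded triple, which we write as $(d_{00},d_{01},-d_{10})$, that annihilates the range of $\mathcal T$ and pairs with $v$ to give one. Set $d_{11}=0$ and $D_{ay}(w)=\int d_{ay}(u)m_{ay}(w,u)\,d\nu(u)$. The $D_{ay}$ are bounded, and
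\begin{equation}\label{eq:S5}
D_{00}+D_{01}=D_{10}+D_{11}\quad\nu_W\text{-almost everywhere},\qquad \sum_yb(y)\int D_{0y}\,d\nu_W=1 .
\end{equation}

\medskip\noindent\textit{Step 2: an observationally equivalent law.}
Write $\bar d_{ay}=\int d_{ay}\,d\nu$ and $\bar\pi_{ay}(z)=\int\pi_{ay}(z,u)\,d\nu(u)$. For small $|\epsilon|$, the functions
\[
m'_{ay}(w,u)=m_{ay}(w,u)+\epsilon D_{ay}(w),\qquad
\pi'_{ay}(z,u)=\pi_{ay}(z,u)-\frac{\epsilon\,d_{ay}(u)\bar\pi_{ay}(z)}{1+\epsilon\bar d_{ay}}
\]
are bounded away from zero and infinity. Dropping the subscripts, we have $\int\pi'\,d\nu=\bar\pi/(1+\epsilon\bar d)$, and so
\begin{equation}\label{eq:S6}
\int\pi'm'\,d\nu=\int\pi m\,d\nu-\frac{\epsilon\bar\pi D}{1+\epsilon\bar d}+\frac{\epsilon D\bar\pi}{1+\epsilon\bar d}=\int\pi m\,d\nu .
\end{equation}
By \eqref{eq:S5}, $m'_{a0}+m'_{a1}$ does not depend on $a$. Its integral over $w$ is the constant $\kappa=1+\epsilon\int D_{10}\,d\nu_W$.

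Define a new law as follows. Keep the law of $(U,A,Z)$. Give $(Y,W)$ the density $m'_{ay}/\kappa$ conditionally on $(A,Z,U)$. Select with probability $C\pi'_{ay}(z,u)/f(a,z\mid u)$, where $C>0$ is small enough that this is at most one. Assumptions~\ref{a:causal} and \ref{a:nc} hold. By \eqref{eq:S6}, the sampling fraction is $C/\kappa$ and the observed density is unchanged.

\medskip\noindent\textit{Step 3: the new law satisfies Assumption~\ref{a:complete}.}
Fix a cell, drop its subscripts, and let $\mu'=\int m'\,d\nu_W$. Under either law, square-integrability of a function of $U$ in this cell is equivalent to membership of $L^2(\nu)$. Suppose that $g\in L^2(\nu)$ has conditional mean zero given $Z$ in this cell of the new selected law. Put $G=g\mu'$ and $c=\epsilon(1+\epsilon\bar d)^{-1}\int G(u)d(u)\,d\nu(u)$. Then, for almost every $z$,
\[
0=\int G(u)\pi'(z,u)\,d\nu(u)=\int\{G(u)-c\}\pi(z,u)\,d\nu(u).
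\]
Completeness of the original law, applied to $(G-c)/\mu$, gives $G=c$. The definition of $c$ then gives $c=c\,\epsilon\bar d/(1+\epsilon\bar d)$. Hence $c=0$ and $g=0$.

\medskip\noindent\textit{Step 4: the parameter changes.}
In the new law, $\kappa\pi'$ and $m'/\kappa$ take the places of $\pi$ and $m$, and $\pi'_{11}=\pi_{11}$. By \eqref{eq:S4} and \eqref{eq:S5}, the new value of $\psi(b)$ is
\[
\psi(b)+\epsilon\iint\pi_{11}\,d\nu_Z\,d\nu ,
\]
which differs from $\psi(b)$ whenever $\epsilon\ne0$. \qed

\subsection{Proof of Theorem~\ref{thm:threshold}}

Write $[x]$ for the sum of the entries of a vector $x$. Let $M$ be the $L\times3r$ matrix with columns $m_{00u},m_{01u},m_{10u}$ $(u=1,\dots,r)$. Its entries are free coordinates on $\mathcal C$. From \eqref{eq:estimand},
\begin{equation}\label{eq:S7}
\theta_a=\frac{\sum_u\sigma_{11u}[m_{a1u}]}{\sum_u\sigma_{11u}[m_{a0u}+m_{a1u}]},\qquad
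\rho=\frac{\sum_u\sigma_{11u}[m_{11u}]}{\sum_u\sigma_{11u}[m_{01u}]}.
\end{equation}
We repeatedly use the fact that a rational function that is nonzero at one real point is nonzero almost everywhere. That point need not have positive coordinates.

\subsubsection*{Part (a)}

Equation~\eqref{eq:hU} has the form $h^{T}M=v^{T}$. If $L\ge3r$, then $M$ has full column rank almost everywhere. Both $h_Y$ and $h_1$ exist, and Theorem~\ref{thm:id} applies.

Let $L<3r$ and $b(y)=y$, so that $v$ has blocks $(0,[m_{01u}],0)$. Choose the $3r-1$ columns other than $m_{011}$ to span $\mathbb R^L$, with $[m_{001}]\neq0$, and set $m_{011}=m_{001}$. Append the row $v^T$ to $M$. The first two columns of the resulting matrix differ only in their last entry, so the matrix has rank $L+1$. It therefore has rank $L+1$ almost everywhere, and then $h^TM=v^T$ has no solution. Theorem~\ref{thm:nec} shows that $\rho$ is not identified.

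\subsubsection*{Part (b)}

Let $F_a$ be the $K\times r$ matrix with entries $P(Z=z\mid A=a,U=u)$. In $\mathcal M_0$,
\begin{equation}\label{eq:S8}
P_S(A=a,Y=y,Z=z,W=w)\propto\sum_uF_a(z,u)\,\sigma_{ayu}\,m_{ayu}(w),
\end{equation}
and Assumption~\ref{a:complete} says that $F_0$ and $F_1$ have full column rank. For $x\in\mathbb R^{2r}$ and $t\in(0,\infty)^2$, define
\[
c_{a0u}=t_ax_{au}\sigma_{a0u},\qquad c_{a1u}=x_{au}\sigma_{a1u}.
\]

\begin{lemma}\label{lem:generic}
Fix $\sigma$ and let $L\ge2r+2$. For almost every $m$, the following holds simultaneously for all $(x,t)$. If
\begin{equation}\label{eq:S9}
\sum_{a,y,u}(2a-1)\,c_{ayu}\,m_{ayu}=0,
\end{equation}
then $c_{00u}=c_{01u}=c_{10u}=c_{11u}$ for every $u$.
\end{lemma}

\begin{proof}
By \eqref{eq:balance}, the left side of \eqref{eq:S9} is $Me(x,t)$, where $e(x,t)\in\mathbb R^{3r}$ has blocks
\[
(c_{11u}-c_{00u},\ c_{11u}-c_{01u},\ c_{10u}-c_{11u}).
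\]
The conclusion states that $e(x,t)=0$. Since $e$ is linear in $x$, we may assume $\|x\|=1$. The set of such $(x,t)$ with $e(x,t)\ne0$ is a smooth manifold of dimension $2r+1$. At each of its points, $Me(x,t)=0$ imposes $L$ independent linear conditions on $M$. Hence
\[
\{(x,t,M):\|x\|=1,\ e(x,t)\ne0,\ Me(x,t)=0\}
\]
is a smooth manifold of dimension $2r+1+3rL-L<3rL$. Its projection onto the coordinate $M$ has Lebesgue measure zero.
\end{proof}

Let $H_a$ be the $r\times2L$ matrix with rows $(\sigma_{a0u}m_{a0u}^T,\ \sigma_{a1u}m_{a1u}^T)$. Take $m$ such that Lemma~\ref{lem:generic} applies and $H_1$ has full row rank. Almost every $m$ has both properties.

Consider any competing law in $\mathcal M_0$. Completeness embeds the square-integrable functions of its latent factor in $\mathbb R^K$, so that factor has at most $K$ classes. Index them by $i$ and mark their parameters with primes. After rescaling $m'$, \eqref{eq:S8} gives $F'_aH'_a=F_aH_a$. Since $F'_a$ has a left inverse, $H'_a=T_aH_a$ for some matrix $T_a$. Summing over $z$ gives $1^TH'_1=1^TH_1$. As $H_1$ has full row rank,
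\begin{equation}\label{eq:S10}
\sum_iT_1(i,u)=1\qquad(u=1,\dots,r).
\end{equation}

For each competing class $i$, the identity $H'_a=T_aH_a$ reads
\[
m'_{ayi}=\sum_uc^{(i)}_{ayu}m_{ayu},\qquad c^{(i)}_{ayu}=T_a(i,u)\,\sigma_{ayu}/\sigma'_{ayi}.
\]
These coefficients have the form in Lemma~\ref{lem:generic}, with $x_{au}=T_a(i,u)/\sigma'_{a1i}$ and $t_a=\sigma'_{a1i}/\sigma'_{a0i}$. Equation~\eqref{eq:balance} for class $i$ is exactly \eqref{eq:S9}. Thus $c^{(i)}_{ayu}=c^{(i)}_{11u}$ for all $a$ and $y$, and
\[
\sum_i\sigma'_{11i}\,m'_{ayi}=\sum_i\sum_uT_1(i,u)\,\sigma_{11u}\,m_{ayu}\stackrel{\eqref{eq:S10}}{=}\sum_u\sigma_{11u}\,m_{ayu}.
\]
By \eqref{eq:S7}, the competing law has the same $(\theta_0,\theta_1)$.

Now suppose that the pairs $(\xi_0(u),\xi_1(u))$ are distinct. If $c^{(i)}_{11u}\ne0$, then $c^{(i)}_{a0u}=c^{(i)}_{a1u}\neq0$ implies $\xi'_a(i)=\xi_a(u)$ for both $a$. Since $m'_{11i}\neq0$, exactly one $u$ has $c^{(i)}_{11u}\ne0$. For this $u$, $m'_{ayi}=c^{(i)}_{11u}m_{ayu}$ in all four cells, so class $i$ has the same quadruple as class $u$. By \eqref{eq:S10}, every $u$ arises in this way. The set of quadruples is therefore identified.

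It follows that the population risks of any competing law are an average of the points $(\mu_0(u),\mu_1(u))$ with strictly positive weights. Conversely, any such weights are attained by tilting the law of $U$, dividing the selection probability by the tilt, and rescaling it to be at most one.

\subsubsection*{Part (c)}

We construct competing laws by moving part of each class $j\ge2$ into class $1$. Let $\delta=(\delta_{aj}:a=0,1;\ j=2,\dots,r)$ and $\lambda=(\lambda_{00},\lambda_{01},\lambda_{10})$, and set $\lambda_{11}=1$. There are $2r+1$ variables in all. Define
\begin{align*}
V_{ay}&=\sigma_{ay1}m_{ay1}+\sum_{j\ge2}\delta_{aj}\sigma_{ayj}m_{ayj},\\
G(\lambda,\delta)&=\sum_{a,y}(2a-1)\lambda_{ay}V_{ay},\\
N(\lambda,\delta)&=\lambda_{01}[V_{01}]+\sum_{j\ge2}(1-\delta_{1j})\sigma_{11j}[m_{01j}].
\end{align*}
Call $(\lambda,\delta)$ admissible if all of $\lambda_{ay}$, $V_{ay}$, $1-\delta_{aj}$ and $F_a(\cdot,j)-\delta_{aj}F_a(\cdot,1)$ are strictly positive. For an admissible zero of $G$, put
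\begin{align*}
m'_{ay1}&=\lambda_{ay}V_{ay},&\sigma'_{ay1}&=1/\lambda_{ay},&F'_a(\cdot,1)&=F_a(\cdot,1),\\
m'_{ayj}&=m_{ayj},&\sigma'_{ayj}&=(1-\delta_{aj})\sigma_{ayj},&F'_a(\cdot,j)&=\frac{F_a(\cdot,j)-\delta_{aj}F_a(\cdot,1)}{1-\delta_{aj}}.
\end{align*}
The array $m'$ satisfies \eqref{eq:balance} because $G=0$. Each $F'_a$ has probability vectors as columns and has full column rank. Up to scale, $\sigma'$ is realized by taking $P(A=1\mid U)=1/2$ and $s$ proportional to $\sigma'$. These parameters therefore define a law in $\mathcal M_0$.

Substitution shows that the right side of \eqref{eq:S8} is unchanged. The numerator of $\rho$ in \eqref{eq:S7} is also unchanged, and its denominator becomes $N(\lambda,\delta)$. It thus suffices to find an admissible zero of $G$ at which $N$ differs from $N^0=\sum_u\sigma_{11u}[m_{01u}]$.

\medskip\noindent\textit{The case $L\le2r$.}
The point $\delta=0$, $\lambda_{ay}=\sigma_{111}/\sigma_{ay1}$ is admissible, with $G=0$ and $N=N^0$. The Jacobian of $(G,N)$ at this point is rational in $(m,\sigma)$. Evaluate it at $\sigma_{10j}=2$ and $m_{01j}=0$ for $j\ge2$, with all other $\sigma_{ayu}=1$. Its columns for $\lambda_{00}$, $\lambda_{10}$, $\delta_{0j}$, $\delta_{1j}$ and $\lambda_{01}$ are, respectively,
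\[
\binom{-m_{001}}{0},\quad\binom{m_{101}}{0},\quad\binom{-m_{00j}}{0},\quad\binom{m_{00j}+m_{10j}}{0},\quad\binom{-m_{011}}{[m_{011}]}.
\]
Since $L\le2r$, the vectors $m_{00u}$ and $m_{10u}$ can be chosen to span $\mathbb R^L$. If also $[m_{011}]\neq0$, the Jacobian has rank $L+1$. Hence it has rank $L+1$ for almost every $(m,\sigma)$. At each such $(m,\sigma)$, the submersion theorem gives nearby admissible points with $(G,N)=(0,N^0+\epsilon)$ for all small $|\epsilon|$.

\medskip\noindent\textit{The case $L=2r+1$ and $r\ge2$.}
Fix $\epsilon\in(0,1)$ with $F_a(\cdot,2)-\epsilon F_a(\cdot,1)>0$ for both $a$. Take $\sigma_{01j}=2$ for $j\ge2$, with all other $\sigma_{ayu}=1$. Consider the point
\[
\lambda_{00}=\lambda_{01}=1,\qquad\lambda_{10}=1+\epsilon,\qquad\delta_{02}=\delta_{12}=\epsilon,\qquad\delta_{aj}=0\quad(j\ge3).
\]
It is admissible for every $m\in\mathcal C$. By \eqref{eq:balance},
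\[
G=\epsilon(m_{101}+\epsilon m_{102}-m_{012}),\qquad N=N^0+\epsilon[m_{012}]
\]
at this point. Let $\mathcal V$ be the linear subspace on which $m_{101}=m_{012}-\epsilon m_{102}$, so that $G=0$ on $\mathcal V$. This subspace meets $\mathcal C$: choose the $m_{10u}$ positive, solve for $m_{012}$, choose the other $m_{01u}$ positive, and take $m_{00u}>m_{10u}$ entrywise.

On $\mathcal V$, the $2r+1$ columns of the square Jacobian of $G$ are, up to sign,
\[
m_{012},\qquad m_{00j}+2m_{01j},\qquad m_{00j}+m_{01j}+\epsilon m_{10j},\qquad m_{001}+\epsilon m_{002},\qquad m_{011}+2\epsilon m_{012},
\]
where $j=2,\dots,r$. All columns of $M$ other than $m_{101}$ are free coordinates on $\mathcal V$. By choosing $m_{012}$, $m_{00j}$, $m_{10j}$, $m_{001}$ and $m_{011}$ in that order, we can give the displayed columns any values. The determinant is thus a nonzero polynomial on $\mathcal V$, so it is nonzero at some $m\in\mathcal V\cap\mathcal C$. At this $m$, $N>N^0$. By the implicit function theorem and continuity, every $(m,\sigma)$ in a neighbourhood of this pair in $\mathcal C\times(0,\infty)^{4r}$ has an admissible zero of $G$ with $N>N^0$. \qed

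\subsection{Proof of Theorem~\ref{thm:dr}}

(a) Let $h(W,X)$ be bounded. By \eqref{eq:S1} and Equation~\eqref{eq:qU},
\begin{align*}
E_S\{(2A-1)qh\}&=E_S\{(2A-1)\,E_S(q\mid A,Y,U,X)\,\bar h(A,Y,U,X)\}\\
&=E\Big[\omega(U,X)\sum_a(2a-1)E\{\bar h(a,Y,U,X)\mid A=a,U,X\}\Big]\Big/P(S=1).
\end{align*}
This is zero by \eqref{eq:S2}, which proves Equation~\eqref{eq:q}.

(b) Suppose that $h$ solves Equation~\eqref{eq:hU}. By \eqref{eq:S1}, the cells with $AY=0$ contribute nothing to $E_S(\phi)$. The remaining cell contributes $E_S(AYh)$. This equals $\psi(b)$, since the derivation of \eqref{eq:fourth} from \eqref{eq:hU} did not use completeness. If instead $q$ solves Equation~\eqref{eq:qU}, then part (a) gives
\[
E_S(\phi)=E_S\{(1-A)\,q\,b(Y)\}=E\big[\omega\,E\{b(Y)\mid A=0,U,X\}\big]/P(S=1)=\psi(b).
\]

(c) By part (b), $E_S\{\phi(O;q,h^*)\}=\psi(b)$. The bias is therefore $E_S\{(2A-1)q(h-h^*)\}$. By Equation~\eqref{eq:q}, $E_S\{(2A-1)q^*(h-h^*)\}=0$. Subtracting gives the result. \qed

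\subsection{Proof of Theorem~\ref{thm:est}}

By Theorem~\ref{thm:id}, $h^*$ solves Equation~\eqref{eq:hU}, so Theorem~\ref{thm:dr}(c) applies.

(a) Fix a fold and condition on the data outside it. The difference $\phi(O;\hat q,\hat h)-\phi(O;q^*,h^*)$ has conditional mean at most $\|\hat q-q^*\|_2\|\hat h-h^*\|_2=o_p(n^{-1/2})$ in absolute value. By boundedness, its conditional variance is at most a constant times $\|\hat q-q^*\|_2^2+\|\hat h-h^*\|_2^2=o_p(1)$. Chebyshev's inequality, applied to each fold, gives
\[
\hat\psi=\mathbb P_n\phi(O;q^*,h^*)+o_p(n^{-1/2}).
\]
The central limit theorem and the delta method complete the proof.

(b) Let $\Delta$ be the $\ell_1$ distance between the empirical and true distributions on the $4KL$ cells. Since $|\phi|\le B(B+1)$, we have $|\mathbb P_n\phi-E_S\phi|\le B(B+1)\Delta$ for all $q$ and $h$ in the optimization. By Theorem~\ref{thm:dr}(c), $E_S\phi=\psi_Y$ whenever $q=q^*$ or $h=h^*$. Therefore
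\[
\psi_Y-B(B+1)\Delta\le\min_h\mathbb P_n\phi(O;q^*,h)\le\tilde\psi\le\max_q\mathbb P_n\phi(O;q,h^*)\le\psi_Y+B(B+1)\Delta .
\]
By the Cauchy--Schwarz inequality, the mean of $\Delta$ is at most $(4KL/n)^{1/2}$. Changing one observation changes $\Delta$ by at most $2/n$. By the bounded differences inequality, $\Delta$ exceeds its mean by more than $t$ with probability at most $\exp(-nt^2/2)$. Taking $t=\{2\log(1/\alpha)/n\}^{1/2}$ gives the bound. \qed

\subsection{Proof of Proposition~\ref{prop:cont}}

Equations~\eqref{eq:S1} and \eqref{eq:S2} hold for a real-valued outcome by the same proof, since $h$ is now integrable under $P$. Assumption~\ref{a:complete} gives $\bar h(A,Y,U,X)=Y-\tau(X)A$ almost surely under $P_S$, and hence under $P$ because $s>0$. By \eqref{eq:S2},
\[
E\{Y(a)\mid U,X\}-\tau(X)a=E\{h(W,X)\mid U,X\}\qquad(a=0,1).
\]
Subtracting the equation for $a=0$ from that for $a=1$ gives the result. \qed

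\end{document}
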